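\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newcommand{\CONGEST}{\mathsf{CONGEST}}
\newcommand{\MWC}{\mathsf{MWC}}
\newcommand{\apxMWC}{\mathsf{Apx}\text{-}\mathsf{MWC}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\rex}{\operatorname{rex}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{proposition}[lemma]{Proposition}

\title{Optimal Distributed Approximation of Directed\\ Minimum Weight Cycles with Few Branch Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

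\begin{abstract}
We consider approximating the weight of a \emph{Minimum Weight Cycle} ($\MWC$) of a directed network in the $\CONGEST$ model. A \emph{branch node} is a node of out-degree at least two. Fix $h\ge2$ and suppose that some minimum weight cycle has at most $h$ branch nodes. The cycle may be arbitrarily long, and the rest of the network is unrestricted. Under this promise we determine the round complexity for \underline{every} fixed non-integer ratio $\alpha>2$, up to polylogarithmic factors and without assuming any conjecture. It is
\[
\tilde\Theta\Bigl(\min_{s}\bigl\{n/s+\rex_h(s,\lfloor\alpha\rfloor)\bigr\}+D\Bigr),
\]
where $D$ is the diameter and $\rex_h$ is a Tur\'an number for rainbow directed cycles. The value of $\rex_h$ is unknown in general, but the algorithm is optimal whatever it is. The algorithm uses exponential local computation.

The lower bound also applies to the unrestricted problem. Chang et al.\ (2026) conjectured that directed graphs have the same round--approximation tradeoff as undirected graphs. We show that this conjecture implies the Moore-type bound $\rex_h(s,k)\le s^{1+1/k+o(1)}$. Conversely, that bound implies the conjectured tradeoff under our promise, for ratios at least $3$ and up to a factor $n^{o(1)}$. The conjecture itself remains open.

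The main tool is a container theorem. For any monotone gap problem with witnesses of bounded size, it shows that communication complexity equals the size of the largest embedded set-disjointness instance, up to polylogarithmic factors. For cycles with a bounded number of edges, it also gives tight bounds on a shared blackboard and in multi-pass streaming.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the \emph{Minimum Weight Cycle} ($\MWC$) problem for directed graphs in the $\CONGEST$ model~\cite{Peleg}. The input graph $G=(V,E,w)$ has $n$ nodes and also serves as the network. In each synchronous round a node may send $O(\log n)$ bits to each neighbor, regardless of the direction of the edge. Weights are positive integers bounded by a polynomial in $n$. We write $D$ for the diameter of the underlying undirected unweighted graph, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

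In undirected graphs, both sides of the round--approximation tradeoff for $\MWC$ come from one extremal fact: a graph with many edges has a short cycle. Directed graphs obey no such law, since an acyclic graph can have quadratically many edges. It is therefore not clear which extremal quantity, if any, should govern the directed problem. We identify this quantity for cycles that branch a bounded number of times.

\subsection{Prior Work}

Let $\OPT$ be the minimum weight of a directed cycle, or $\infty$ if there is none.

\begin{definition}[$\apxMWC$]
In the $\alpha$-$\apxMWC$ problem, every node must output a number $\hat w$ with $\OPT\le\hat w\le\alpha\cdot\OPT$.
\end{definition}

As in~\cite{CLM}, only the value is required. Our lower bound therefore also covers the version of~\cite{CCD} in which the edges of the cycle are marked.

\paragraph{The undirected weighted setting.}
Chang, Chen, Dey, Jiang, Mishra, Nguyen, and Yang~\cite{CCD} solve $(k+1)$-$\apxMWC$ in $\tilde O(n^{(k+1)/(2k+1)}+D)$ rounds for every real $k\ge(1+\sqrt5)/2$. For integers $k$, and assuming the Erd\H{o}s girth conjecture, they show that ratios below $k+1$ need $\tilde\Omega(n^{(k+1)/(2k+1)})$ rounds. Chechik, Lifshitz, and Mukhtar~\cite{CLM} obtained this lower bound independently.

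\paragraph{The directed setting.}
Constant ratios below $2$ take $\tilde\Theta(n)$ rounds~\cite{BN,MR}. For ratio $2+\epsilon$, Manoharan and Ramachandran~\cite{MR} gave an $\tilde O(n^{4/5}+D)$-round algorithm, which was improved to $\tilde O(n^{2/3}+D)$ in~\cite{CLM}. The lower bound above holds for directed graphs too. Chang et al.\ conjecture that their undirected tradeoff extends to directed graphs, and they regard the remaining difficulty as algorithmic. This raises two questions.
\begin{description}
\item[(Q1)] Is the girth construction the best source of hard directed instances?
\item[(Q2)] Can a directed algorithm be proved optimal at every ratio?
\end{description}

\subsection{Our Contributions}

A \emph{branch node} is a node of out-degree at least two. Let $\OPT_h$ be the minimum weight of a cycle with at most $h$ branch nodes. We answer (Q2) for all non-integer ratios above $2$ under the promise $\OPT=\OPT_h$, and in this setting we reduce (Q1) to a question in extremal combinatorics. The promise covers the known source of hardness: the cycle planted in the directed lower bound of~\cite{CCD} has polynomially many edges but at most two branch nodes.

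\begin{definition}[Rainbow Tur\'an number]\label{def:rex}
Let $h\ge2$. An \emph{$(h,s)$-system} is a multiset of directed cycles on the node set $[s]\times\mathbb Z_h$, each of the form
\[
(c_0,0)\to(c_1,1)\to\dots\to(c_{h-1},h-1)\to(c_0,0).
\]
These cycles are its \emph{members}. A \emph{rainbow $j$-tour} is a closed walk of $jh$ steps in which each step is assigned to a member containing that edge, and no member is used twice. We let $\rex_h(s,k)$ be the largest size of an $(h,s)$-system with no rainbow $j$-tour for any $1\le j\le k$, and we put
\[
T_{h,k}(n)=\min_{1\le s\le n}\Bigl\{\frac ns+\rex_h(s,k)\Bigr\}.
\]
\end{definition}

For $h=2$, this is the largest number of edges in an $s\times s$ bipartite graph of girth greater than $2k$. For $h=3$ and $k=1$, it is a Ruzsa--Szemer\'edi-type quantity. Throughout, $h$, $k$, and $\epsilon$ are constants, except in Section~\ref{sec:containers} and Theorem~\ref{thm:gap}, where the dependence on $h$ is explicit.

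\paragraph{Upper bound.}
An event holds \emph{with high probability} if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix integers $h,k\ge2$ and a real $\epsilon>0$. There is a $\CONGEST$ algorithm for weighted directed graphs that runs in
\[
\tilde O\bigl(T_{h,k}(n)+D\bigr)
\]
rounds and, with high probability, gives every node a number $\hat w$ with $\OPT\le\hat w\le(k+\epsilon)\OPT_h$. It uses exponential local computation.
\end{theorem}

\paragraph{Lower bound.}
The matching bound is unconditional.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix integers $h\ge2$ and $k\ge1$, and a ratio $\alpha<k+1$. Any $\CONGEST$ algorithm that solves directed $\alpha$-$\apxMWC$ with probability at least $2/3$ needs
\[
\Omega\bigl(T_{h,k}(n)/\log^2n\bigr)
\]
rounds. This holds even for unweighted graphs of diameter $O(\log n)$ that satisfy $\OPT=\OPT_h$.
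\end{theorem}

Together with the trivial $\Omega(D)$ bound, these theorems show that under the promise $\OPT=\OPT_h$, the worst-case complexity is $\tilde\Theta(T_{h,k}(n)+D)$ for every $\alpha\in(k,k+1)$ and every $k\ge2$. In particular, the tradeoff is a staircase: it does not improve between consecutive integers. We can evaluate it in the following cases.

\begin{corollary}[Explicit bounds]\label{cor:explicit}
Under the promise $\OPT=\OPT_h$, the following hold for directed graphs.
\begin{enumerate}
\item For $h=2$ and every integer $k\ge2$, ratio $k+\epsilon$ is achievable in $\tilde O(n^{(k+1)/(2k+1)}+D)$ rounds.
\item For every fixed $h\ge2$, each ratio in $(2,3)$ has complexity $\tilde\Theta(n^{3/5}+D)$.
\end{enumerate}
\end{corollary}

The two theorems also show that the conjecture of~\cite{CCD} is not only about algorithms.

\begin{corollary}[The conjecture and the Moore bound]\label{cor:conj}
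\leavevmode
\begin{enumerate}
\item Suppose that for every real $\kappa\ge2$, directed $(\kappa+1)$-$\apxMWC$ can be solved in $\tilde O(n^{(\kappa+1)/(2\kappa+1)}+D)$ rounds. Then $\rex_h(s,k)\le s^{1+1/k+o(1)}$ for all fixed $h,k\ge2$.
\item Conversely, if $\rex_h(s,k)\le s^{1+1/k+o(1)}$ for some fixed $h,k\ge2$, then under the promise $\OPT=\OPT_h$, ratio $k+\epsilon$ is achievable in $n^{(k+1)/(2k+1)+o(1)}+\tilde O(D)$ rounds.
\end{enumerate}
\end{corollary}

\paragraph{Technical contribution.}
The algorithm does not use a low-diameter decomposition. It is derived from the \emph{absence} of large hard instances, through a general statement about communication.

A \emph{gap problem of width $h$} is a triple $(U,\cY,\cN)$. Here $U$ is a finite set with $|U|\ge2$, and $\cY$ is a family of non-empty subsets of $U$ of size at most $h$, called \emph{witnesses}. The family $\cN$ is closed under taking subsets, contains $\emptyset$, and contains no witness. The task is to distinguish the sets that contain a witness from the sets in $\cN$.

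A \emph{transversal} of a multiset of witnesses is a set formed by choosing one element from each member. The \emph{dimension} of the problem is the largest size of a multiset of witnesses whose transversals all lie in $\cN$. Such a multiset is an embedding of multi-party set-disjointness into the problem.

\begin{theorem}[Disjointness is the only obstacle]\label{thm:gap}
Consider a gap problem of width $h\ge2$ and dimension $M$. Suppose that $p$ players with a shared blackboard hold subsets of $U$ whose union is $X$. A deterministic protocol with
\[
O\bigl(h^2(M+1)\log|U|\cdot(p+\log|U|)\bigr)
\]
bits either writes a subset of $X$ that is not in $\cN$, or certifies that $X$ contains no witness. If $p\ge h$, every randomized protocol for the gap problem needs $\Omega(M/h)$ bits.
\end{theorem}

The upper bound is \emph{linear} in $M$. This is what allows us to recover exact polynomial exponents.

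\paragraph{Further applications: blackboard and streaming.}
Let $\OPT^{(h)}$ be the minimum weight of a cycle with at most $h$ \emph{edges}.

\begin{theorem}[Blackboard and streaming]\label{thm:apps}
Fix integers $h\ge2$ and $k\ge1$, and a ratio $\alpha\in(k,k+1)$. Consider computing $\hat w$ with $\OPT\le\hat w\le\alpha\cdot\OPT^{(h)}$ in a weighted directed graph, with no bound on computation time.
\begin{enumerate}
\item If the edges are divided among a constant number $p\ge h$ of players with a blackboard, then both the deterministic and the randomized communication complexity are $\tilde\Theta(\rex_h(n,k))$.
\item If the edges arrive in a stream, then a randomized algorithm with $O(\log n)$ passes and $\tilde O(\rex_h(n,k))$ bits suffices. Every $r$-pass algorithm needs $\Omega(\rex_h(n,k)/r)$ bits.
\end{enumerate}
\end{theorem}

\paragraph{What is not proved.}
We do not settle the conjecture of~\cite{CCD}. Theorem~\ref{thm:upper} gives no approximation guarantee when all light cycles have many branch nodes, and we do not determine $\rex_h(s,k)$ when $h,k\ge3$.

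\subsection{Additional Related Work}

In the sequential setting, Chechik, Liu, Rotem, and Sidford~\cite{CLRS} approximate the directed girth within $O(k\log k)$ in $\tilde O(m^{1+1/k})$ time, where $m$ is the number of edges. Ratio $2$ is achievable in $\tilde O(m\sqrt n)$ time~\cite{CL}, and ratio $4$ in $\tilde O(mn^{1/3})$ time~\cite{HJVX}. These algorithms prune searches using sampled nodes. Section~\ref{sec:short} uses the same idea, which was brought to $\CONGEST$ in~\cite{MR,CLM}.

Our potential function adapts the weighted counting of shattered sets that Alon, Hanneke, Holzman, and Moran~\cite{AHHM} used to disambiguate partial concept classes. The notions of fingerprint and container come from the container method~\cite{KW,BMS,SaxT}; see also~\cite{CS}, where containers are built from a weighted count of independent sets. The reweighting scheme of Section~\ref{sec:sampling} is Clarkson's~\cite{Clarkson}. It has been used for distributed and streaming problems in~\cite{AKZ,KLMY}.

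Rainbow tours generalize tight cycles in hypergraphs. Given an $h$-partite $h$-uniform hypergraph, take the edges as members and their $(h-1)$-subsets as nodes. A rainbow tour is then a closed tight walk with no repeated edge. The bound in Corollary~\ref{cor:conj} is thus a relative of Conlon's conjecture on tight cycles of a given length; see~\cite{SudT,Tight}.

\section{Technical Overview}

\subsection{Algorithms from the Absence of Hard Instances}

Suppose that a set $F$ of input edges has been made public. Consider all ways of extending $F$ to a hard set-disjointness instance, and count them with a weight that doubles with each coordinate. Call an edge \emph{predictable} if publishing it would barely reduce this count.

No light cycle consists of predictable edges only. If one did, it could be appended as a new coordinate to most of the hard instances, and the count would exceed itself. So the players publish unpredictable edges for as long as they have any. Each such edge reduces the count by a constant factor, and the logarithm of the count is initially $\tilde O(\rex_h)$. At the end, either the public edges contain a fairly light cycle, or every input edge is predictable.

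\subsection{Implementation in $\CONGEST$}

For long cycles, we sample about $s$ skeleton nodes. A cycle with $h$ branch nodes becomes a cycle with at most $h$ edges in an overlay graph that can be built in $\tilde O(n/s+s+D)$ rounds. We run the protocol above on the overlay. Publishing one edge at a time would cost $D$ rounds per edge, so we publish random batches instead.

Short cycles may miss the skeleton. For them we give a $(2+\epsilon)$-approximation with congestion $\tilde O(\sqrt n)$, which is never the bottleneck. The usual pruning technique needs the distances between all pairs of sampled nodes, and these are too many to broadcast. We instead let each search collect pruning rules from the branch nodes that it passes.

\subsection{Lower Bound}

Take an extremal $(h,s)$-system and replace each of its nodes by a path of length about $n/s$. Player $i$ decides which members contribute their $i$th edge. If the players' sets are disjoint, then every cycle is rainbow, and hence winds around more than $k$ times. If they share an element, then some cycle winds around once. An algorithm that is faster than the length of the paths can be simulated with polylogarithmic communication per round.

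\section{Preliminaries}

Nodes have distinct $O(\log n)$-bit identifiers and know $n$, a polynomial bound on the weights, and their incident edges. Local computation is free, so they can compute $\rex_h(s,k)$. Broadcasting $m$ words to the whole network takes $O(m+D)$ rounds~\cite{Peleg}. All closed walks are non-empty, and loops count as cycles. We use two known results.

\begin{proposition}[Scheduling~\cite{Ghaffari}]\label{prop:schedule}
Suppose that each algorithm in a collection of independent $\CONGEST$ algorithms takes at most $d$ rounds, and that together they send at most $c$ messages over any link. Then they can all be run in $\tilde O(c+d)$ rounds with high probability.
\end{proposition}

\begin{proposition}[Multi-party set-disjointness~\cite{CKS,Gronemeier}]\label{prop:disj}
Suppose that $h\ge2$ players with a blackboard and public randomness hold subsets of $[M]$. They are promised that the sets are either pairwise disjoint or have an element common to all. Deciding which case holds, with error at most $1/3$, needs $\Omega(M/h)$ bits.
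\end{proposition}

\begin{observation}[Basic properties]\label{obs:rex}
The function $\rex_h(s,k)$ is non-decreasing in $h$ and $s$, and non-increasing in $k$. It satisfies $\rex_h(s,k)\ge s$, and $\rex_h(cs,k)\le c^h\rex_h(s,k)$ for every integer $c\ge1$. Moreover, $\rex_2(s,k)$ is the largest number of edges in an $s\times s$ bipartite graph of girth greater than $2k$.
\end{observation}

\begin{proof}
Write members as tuples $(c_0,\dots,c_{h-1})$. Monotonicity in $s$ and $k$ is clear. To increase $h$, append a copy of $c_0$ to every tuple. Deleting the added steps from a rainbow tour leaves a rainbow tour of the original system.

The $s$ constant tuples are node-disjoint, so they have no rainbow tour. For the second inequality, split $[cs]$ into $c$ blocks and classify the members by the blocks of their $h$ entries. For $h=2$, the members are the edges of a bipartite multigraph, and a rainbow $j$-tour is a closed trail of length $2j$.
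\end{proof}

In particular, $T_{h,k}(n)\ge\sqrt n$.

\section{Containers for Gap Problems}\label{sec:containers}

Fix a gap problem $(U,\cY,\cN)$ of width $h$ and dimension $M$. The dimension is finite, because a witness repeated $h$ times is contained in a transversal. Section~\ref{sec:potential} constructs the containers, and Section~\ref{sec:sampling} finds them in few phases.

\subsection{The Potential Function}\label{sec:potential}

A multiset $\cS$ of witnesses is \emph{compatible} with a set $F\subseteq U$ if $F\cup\tau\in\cN$ for every transversal $\tau$ of $\cS$. The only transversal of the empty multiset is $\emptyset$. Since $\cN$ is closed under subsets, a multiset compatible with $F$ is compatible with every subset of $F$. Define
\[
\Phi(F)=\sum_{\cS\text{ compatible with }F}2^{|\cS|}.
\]
Then $\Phi(F)\ge1$ for $F\in\cN$, and
\[
\Phi(\emptyset)\le\sum_{j=0}^M(2|\cY|)^j\le(2|\cY|+1)^M.
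\]

\begin{definition}[Container]
For $F\in\cN$, let
\[
\Gamma(F)=\Bigl\{e\in U:\ \Phi(F\cup\{e\})>\Bigl(1-\frac1{2h}\Bigr)\Phi(F)\Bigr\}.
\]
\end{definition}

Note that $F\subseteq\Gamma(F)$.

\begin{lemma}[Containers have no witness]\label{lem:container}
For every $F\in\cN$, no witness is a subset of $\Gamma(F)$.
\end{lemma}

\begin{proof}
Suppose that $C\in\cY$ and $C\subseteq\Gamma(F)$. Give each multiset $\cS$ the weight $2^{|\cS|}$. For each $e\in C$, the multisets that are compatible with $F$ but not with $F\cup\{e\}$ have total weight less than $\Phi(F)/(2h)$. Let $\mathcal A$ be the collection of multisets that are compatible with $F\cup\{e\}$ for every $e\in C$. Since $|C|\le h$, the total weight of $\mathcal A$ exceeds $\Phi(F)/2$.

For $\cS\in\mathcal A$, let $\cS+C$ be $\cS$ with one more copy of $C$. Every transversal of $\cS+C$ has the form $\tau\cup\{e\}$, where $\tau$ is a transversal of $\cS$ and $e\in C$. Hence $\cS+C$ is compatible with $F$. The map $\cS\mapsto\cS+C$ is injective and doubles weights. So the multisets compatible with $F$ have total weight greater than $\Phi(F)$, a contradiction.
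\end{proof}

Put $q=\lceil2hM\ln(2|\cY|+1)\rceil$. Since $|\cY|\le(|U|+1)^h$, we have $q=O(h^2M\log|U|)$.

\begin{lemma}[Fingerprints are small]\label{lem:fingerprint}
Start with $F=\emptyset$ and repeatedly add to $F$ an element outside $\Gamma(F)$. As long as $F\in\cN$, we have $|F|\le q$. In particular, every $Z\in\cN$ has a subset $F$ with $|F|\le q$ and $Z\subseteq\Gamma(F)$.
\end{lemma}

\begin{proof}
Each addition multiplies $\Phi$ by at most $1-1/(2h)$. While $F\in\cN$, we therefore have $1\le\Phi(F)\le e^{-|F|/(2h)}\Phi(\emptyset)$, which gives $|F|\le q$. For the last claim, add elements of $Z$ until none lies outside $\Gamma(F)$.
\end{proof}

When elements are added in a fixed order of preference, we call the resulting $F$ the \emph{fingerprint} of $Z$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The blackboard holds a set $F\subseteq X$, which is initially empty. In each step the players speak in order, until one of them writes an element of its input that lies outside $\Gamma(F)$. This costs $O(p+\log|U|)$ bits. The protocol stops when $F\notin\cN$, or when no player has such an element. In the second case $X\subseteq\Gamma(F)$, so $X$ contains no witness by Lemma~\ref{lem:container}. By Lemma~\ref{lem:fingerprint}, there are at most $q+1$ steps.

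For the lower bound, take $M$ witnesses whose transversals all lie in $\cN$. List each as a sequence of $h$ elements, with repetitions if necessary. Given an instance of Proposition~\ref{prop:disj}, player $i$ takes the $i$th element of every witness whose index lies in its set. If the sets are pairwise disjoint, then $X$ is contained in a transversal, so $X\in\cN$. If they have a common index, then $X$ contains a witness.
\end{proof}

\subsection{Finding Containers by Sampling}\label{sec:sampling}

Let $X\subseteq U$ be the input and let $\gamma\in(0,1)$. Put
\[
P=\lceil3h\ln|U|\rceil+1
\qquad\text{and}\qquad
N=\bigl\lceil4h\bigl(q\ln(|U|+1)+\ln(P/\gamma)\bigr)\bigr\rceil.
\]
If $X$ is empty, the \emph{sampling procedure} stops at once. Otherwise every element of $X$ starts with mass $1$, and the following phase is repeated $P$ times.
\begin{enumerate}
\item Draw $N$ independent elements of $X$, with probabilities proportional to their masses. Let $Z$ be the set of elements drawn.
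\item If $Z\notin\cN$, output $Z$ and stop.
\item Otherwise compute the fingerprint $F$ of $Z$, and double the mass of every element of $X\setminus\Gamma(F)$.
\end{enumerate}

\begin{lemma}[Sampling procedure]\label{lem:sampling}
If $X$ contains a witness, then with probability at least $1-\gamma$ the procedure outputs a subset of $X$ that is not in $\cN$.
\end{lemma}

\begin{proof}
There are at most $(|U|+1)^q$ containers $\Gamma(F)$ with $|F|\le q$. Fix a phase. A container that misses more than a $1/(4h)$ fraction of the mass contains $Z$ with probability at most $e^{-N/(4h)}$. By a union bound, with probability at least $1-\gamma$, every container chosen by the procedure misses at most a $1/(4h)$ fraction of the current mass.

Assume that this holds and that all $P$ phases finish without output. The total mass is then at most $|U|e^{P/(4h)}$. By Lemma~\ref{lem:container}, each phase doubles the mass of some element of a fixed witness in $X$. Hence some element has mass at least $2^{P/h}$. It follows that $(\ln2-\frac14)P\le h\ln|U|$, contrary to the choice of $P$.
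\end{proof}

\section{From Weighted Cycles to Rainbow Tours}\label{sec:cycles}

For a number of nodes $s$ and a scale $R\ge1$, define the gap problem $\Pi(s,R)$ as follows. Its elements are the weighted edges $(u,v,w)$, where $u,v\in[s]$ and $w\le R$ is a positive integer. Loops are allowed. The witnesses are the directed cycles with at most $h$ edges and weight at most $R$. The family $\cN$ consists of the edge sets with no closed walk of weight at most $(k+\epsilon)R$.

\begin{lemma}[Dimension of the cycle problem]\label{lem:dimension}
The dimension of $\Pi(s,R)$ is at most $(\lceil kh/\epsilon\rceil+1)^h\rex_h(s,k)$.
\end{lemma}

\begin{proof}
Let $\cS$ be a multiset of witnesses whose transversals all lie in $\cN$. Write each member as a closed walk of exactly $h$ steps. To do so, go around the cycle once and then add \emph{dummy} steps of weight $0$ that stay at the first node. Step $0$ is never a dummy.

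Put $\eta=\epsilon R/(kh)$. The \emph{type} of a member with step weights $w_0,\dots,w_{h-1}$ is $(\lceil w_i/\eta\rceil)_{i<h}$. There are at most $(\lceil kh/\epsilon\rceil+1)^h$ types.

The members of one type, viewed as node sequences, form an $(h,s)$-system. Suppose that this system has a rainbow $j$-tour with $j\le k$. Deleting the dummy steps leaves a non-empty closed walk whose edges come from distinct members. This walk lies in a transversal of $\cS$. All members have the same type, so the weight of the walk is at most
\[
j(R+h\eta)\le(k+\epsilon)R.
\]
This is a contradiction. Hence each type has at most $\rex_h(s,k)$ members.
\end{proof}

We use the scales $R=(1+\epsilon)^i$, up to the first one that exceeds every possible cycle weight. There are $O(\log n)$ of them. For each, $|U|=n^{O(1)}$, so with $\gamma=n^{-O(1)}$ the sampling procedure has $P=O(\log n)$ and $N=\tilde O(\rex_h(s,k))$. All masses have $O(\log n)$ bits.

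\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:apps}]
For every scale $R$, solve $\Pi(n,R)$ on the input edges of weight at most $R$. Output $(k+\epsilon)R$ for the smallest $R$ at which a set outside $\cN$ is found, or $\infty$ if there is no such $R$. The output is at least $\OPT$ and at most $(k+\epsilon)(1+\epsilon)\OPT^{(h)}$. For small $\epsilon$, this is at most $\alpha\cdot\OPT^{(h)}$.

On the blackboard, apply Theorem~\ref{thm:gap} and Lemma~\ref{lem:dimension}. In a stream, run the sampling procedure for all scales in parallel. Each phase is one pass with $N$ independent weighted reservoir samples. The mass of an edge can be recomputed from the stored fingerprints. To evaluate $\Phi$, enumerate the multisets of size at most $M$ and their transversals. This takes $\tilde O(\rex_h(n,k))$ space.
\end{proof}

\section{The $\CONGEST$ Algorithm}

Let $s$ attain the minimum in $T_{h,k}(n)$ and put $L=\lceil n/s\rceil$. For a fixed scale $R$, we handle cycles with at least $L$ edges in Section~\ref{sec:long} and shorter cycles in Section~\ref{sec:short}. A subroutine that exceeds its stated round bound is stopped.

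\subsection{Forced Walks}

The \emph{forced walk} from a node $z$ follows the unique outgoing edge for as long as the current node has out-degree exactly one. In $O(L)$ rounds, every node can learn the first $L$ steps of its forced walk. It also learns their weights and any $O(\log n)$-bit labels of the nodes visited. Indeed, in round $t$ each node tells its in-neighbors about the node at position $t-1$ of its own forced walk. This step already finds every cycle that has no branch node and at most $L$ edges.

\subsection{Long Cycles}\label{sec:long}

\begin{lemma}[Long cycles]\label{lem:long}
There is an $\tilde O(L+\rex_h(s,k)+D)$-round algorithm that reports success only if $\OPT\le(k+\epsilon)(1+\epsilon)R$. It reports success with high probability if some cycle $C$ has weight at most $R$, at least $L$ edges, and at most $h$ branch nodes.
\end{lemma}

\begin{proof}
Sample each node with probability $\min\{1,c\ln n/L\}$ for a large constant $c$, and broadcast the resulting \emph{skeleton} $S$. With high probability, $|S|=O(s\log n)$, and every $L$ consecutive nodes of $C$ include a skeleton node. The skeleton then splits $C$ into \emph{segments} of at most $L$ edges each.

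\paragraph{Links.}
Suppose that the forced walk from $a\in S$ meets a skeleton node after between $1$ and $L$ steps, and let $a'$ be the first such node. Then $a$ broadcasts the \emph{link} $(a,a')$ together with its weight. There are at most $|S|$ links. Every node now knows the minimum weight $f(a,a')$ of a sequence of links from $a$ to $a'$, where $f(a,a)=0$.

\paragraph{Short walks.}
We use the rounding technique of~\cite{Nanongkai}. Put $\eta=\epsilon R/(hL)$. From each $a'\in S$, run a directed BFS for $\lceil R/\eta\rceil+L=O(L)$ rounds, in which crossing an edge $e$ takes $\lceil w(e)/\eta\rceil$ rounds. Each message carries the true weight of the walk that it has followed. Let $\delta(a',b)$ be the weight carried by the first message to arrive at $b$, or $\infty$ if none arrives. This includes the case $b=a'$.

A finite $\delta(a',b)$ is the weight of a non-empty walk from $a'$ to $b$. If some non-empty walk from $a'$ to $b$ has at most $L$ edges and weight $w\le R$, then
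\[
\delta(a',b)\le w+\eta L=w+\epsilon R/h.
\]
Each BFS uses each edge at most once. By Proposition~\ref{prop:schedule}, all of them together take $\tilde O(L+s)$ rounds.

\paragraph{The overlay.}
For $a,b\in S$, the \emph{overlay} has an edge from $a$ to $b$ of weight $\min_{a'\in S}\{f(a,a')+\delta(a',b)\}$, and this edge is held by $b$. Edges heavier than $(1+\epsilon)R$ are discarded. Every overlay edge represents a non-empty walk of the same weight in $G$.

Mark each segment of $C$ that has a branch node other than its last node. If there is no such segment, mark an arbitrary one. Between $1$ and $h$ segments are marked, and every unmarked segment is a link. Each marked segment, together with the unmarked segments that immediately precede it, gives one overlay edge, with additive error at most $\epsilon R/h$. So the overlay has a closed walk, and therefore a cycle, with at most $h$ edges and weight at most $(1+\epsilon)R$.

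\paragraph{Running the sampling procedure.}
Apply Lemma~\ref{lem:sampling} to $\Pi(|S|,(1+\epsilon)R)$, with the overlay as input, and report success if it outputs a set. Such a set contains a closed walk of weight at most $(k+\epsilon)(1+\epsilon)R$, and hence so does $G$.

To run one phase, sum the masses up a BFS tree of the network. Then pass sample counts down the tree, splitting each count multinomially according to these sums. Finally, broadcast the sampled edges. Every node computes the fingerprint locally and updates the masses of the edges that it holds. A phase takes $O(N+D)$ rounds. By Lemma~\ref{lem:dimension} and Observation~\ref{obs:rex}, we have $N=\tilde O(\rex_h(s,k))$ and $s\le\rex_h(s,k)$.
\end{proof}

\subsection{Short Cycles}\label{sec:short}

We begin with a form of the elimination argument of~\cite{CLRS,CL}. For a relation $\Rightarrow$, say that $x$ \emph{passes} a set $K'$ if $x\Rightarrow r$ for every $r\in K'$. A \emph{conflict} is a pair $r,r'$, possibly equal, with $r\Rightarrow r'$ and $r'\Rightarrow r$.

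\begin{lemma}[Elimination]\label{lem:elim}
Let $\Rightarrow$ be a relation on a fixed set $A$ of $O(n)$ nodes. Let $K\subseteq A$ contain each node independently with probability $1/\sqrt n$. If $K$ has no conflict, then the restriction of $\Rightarrow$ to $K$ determines a set $K'\subseteq K$ of size $O(\log n)$ that no node of $K$ passes. With high probability, either $K$ has a conflict or at most $O(\sqrt n\log^2n)$ nodes of $A$ pass $K'$.
\end{lemma}

\begin{proof}
Start with $K'=\emptyset$ and let $J$ be the set of nodes of $K$ that pass $K'$. If there is no conflict and $J\ne\emptyset$, then some $r\in J$ has fewer than $|J|/2$ predecessors in $J$. Add the first such $r$ to $K'$. After $O(\log n)$ repetitions, $J$ is empty.

There are $e^{O(\log^2n)}$ subsets of $A$ of size $O(\log n)$. Fix one that is passed by more than $c\sqrt n\log^2n$ nodes. The probability that none of these nodes is in $K$ is at most $e^{-c\log^2n}$. A union bound with a large constant $c$ completes the proof.
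\end{proof}

\begin{lemma}[Short cycles]\label{lem:short}
There is an $\tilde O(L+\sqrt n+D)$-round algorithm that reports success only if $\OPT\le2(1+\epsilon)R$. It reports success with high probability if some cycle has weight at most $R$, fewer than $L$ edges, and at most $h$ branch nodes.
\end{lemma}

\begin{proof}
Cycles with no branch node are found from the forced walks, so assume that the cycle has $j\ge1$ branch nodes.

\paragraph{Jumps.}
For a branch node $x$, consider the nodes whose forced walk ends at $x$ within $L$ steps, including $x$ itself. They form an in-tree of depth at most $L$, and these trees are disjoint. A \emph{jump} from a branch node $y$ to $x$ is an edge from $y$ into the tree of $x$, followed by the tree path to $x$. By pipelining along the trees, each of the following operations can be performed for all $x$ at once in $\tilde O(L+m)$ rounds.
\begin{enumerate}
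\item[(a)] Node $x$ sends the same $m$ words to every node that has a jump to $x$.
\item[(b)] Nodes with a jump to $x$ offer it labeled records of polylogarithmic size. Node $x$ receives one record for each of the $m$ smallest labels offered.
\end{enumerate}

Try every $j\le h$ and every sequence $\omega_0,\dots,\omega_{j-1}$ of positive multiples of $\epsilon R/h$ with sum at most $(1+\epsilon)R$. There are $O(1)$ choices. For each, define a graph $H$ whose nodes are the pairs $(x,i)$, where $x$ is a branch node and $i\in\mathbb Z_j$. It has an edge from $(y,i)$ to $(x,i+1)$ whenever some jump from $y$ to $x$ has weight at most $\omega_i$.

For one of the choices, $H$ has a closed walk with $j$ edges. We report success only on finding a closed walk in $H$ with $j$ or $2j$ edges, which certifies that $\OPT\le2(1+\epsilon)R$. From now on, all nodes and walks are in $H$. Write $x\Rightarrow r$ if there is a walk of exactly $j$ edges from $x$ to $r$. Thus a conflict is a closed walk with $2j$ edges.

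\paragraph{Landmarks.}
Sample independent sets $K_1,\dots,K_{j-1}$ of \emph{landmarks}, each at rate $1/\sqrt n$. With high probability there are $\tilde O(\sqrt n)$ landmarks. The \emph{row} of a node $x$ is the set of landmarks $r$ with $x\Rightarrow r$. Using (a) a total of $j+1$ times, every node learns its own row and the rows of its out-neighbors.

\paragraph{Pruning rules.}
Put $Q_0(y)=\{y\}$. For $t=1,\dots,j-1$, let
\[
A_t(y)=\bigcup_{y\to y'}Q_{t-1}(y').
\]
If $K_t\cap A_t(y)$ has a conflict, report success. Otherwise let $E_t(y)$ be the set $K'$ that Lemma~\ref{lem:elim} gives for $A=A_t(y)$ and $K=K_t\cap A_t(y)$, and let
\[
Q_t(y)=\{x\in A_t(y):x\text{ passes }E_t(y)\}.
\]
Every node of $A_t(y)$ is reachable from $y$ in exactly $t$ edges. The set $A_t(y)$ depends only on $K_1,\dots,K_{t-1}$. So with high probability, unless success is reported, all $y$ and $t$ satisfy $|Q_t(y)|\le m_0$, where $m_0=O(\sqrt n\log^2n)$. Since $Q_t(y)$ is independent of the later samples, with high probability it contains only $O(\log^2n)$ landmarks from $K_{t+1},\dots,K_{j-1}$.

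Node $y$ does not learn all of $Q_t(y)$. It stores only these later landmarks and their rows. By induction on $t$, one use of (a) with $\tilde O(\sqrt n)$ words gives $y$ all landmarks of $K_t,\dots,K_{j-1}$ that lie in $A_t(y)$, together with their rows. From these it can test for a conflict, compute $E_t(y)$, and decide which later landmarks belong to $Q_t(y)$.

\paragraph{Searching.}
Initially all nodes are \emph{active}. In one iteration, each active node $v$ creates a record with label $v$. After step $i$, a record stores a walk $v=y_0,\dots,y_i$, all the sets $E_t(y_a)$ with $a\le i$, and is held by $y_i$.

In step $i+1\le j-1$, node $y_i$ offers the record to each out-neighbor $x$ that passes $E_{i+1-a}(y_a)$ for every $0\le a\le i$. It can check this from the row of $x$. If at most $2jm_0$ labels are offered to $x$, then $x$ keeps and extends one record per label. Otherwise $x$ is \emph{overloaded} and keeps none. This is one use of (b), with $m=2jm_0+1$.

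After step $j-1$, a node reports success if it holds a record whose label is one of its out-neighbors. The overloaded nodes are the active nodes of the next iteration.

\paragraph{Number of iterations.}
If the record above is offered to $x$, then downward induction on $a$ gives $x\in Q_{i+1-a}(y_a)$. In particular, $x\in Q_{i+1}(v)$. So each label is offered to at most $m_0$ nodes per step. The number of overloaded nodes is therefore at most half the number of active nodes, and no node is active after $O(\log n)$ iterations.

\paragraph{Correctness.}
Fix a closed walk with $j$ edges. Suppose that in some iteration it contains an active node $v$ and no overloaded node, and write it as $v=x_0,x_1,\dots,x_j=v$. We claim that $x_i$ holds a record labeled $v$ after step $i$, for every $i\le j-1$.

Suppose that this holds for some $i<j-1$, and let $y_0,\dots,y_i$ be the walk stored in the record. Any $r\in E_{i+1-a}(y_a)$ is reachable from $v$ in exactly $i+1$ edges. Also, $v$ is reachable from $x_{i+1}$ in exactly $j-i-1$ edges. Hence $x_{i+1}\Rightarrow r$, so the record is offered to $x_{i+1}$. This proves the claim, and $x_{j-1}$ reports success.

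Consequently, until success is reported, the closed walk contains an active node in every iteration. Since the active set becomes empty, success is reported. It is announced to all nodes in $O(D)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Lemmas~\ref{lem:long} and~\ref{lem:short} at every scale. Output $(k+\epsilon)(1+\epsilon)R$ for the smallest successful scale $R$, or $\infty$ if there is none. Since $k\ge2$, the output is at least $\OPT$.

If $\OPT_h$ is finite, then some scale satisfies $\OPT_h\le R\le(1+\epsilon)\OPT_h$, and this scale succeeds with high probability. The output is then at most $(k+\epsilon)(1+\epsilon)^2\OPT_h$. Rescaling $\epsilon$ gives the stated ratio. Finally, each of $L$, $\rex_h(s,k)$, and $\sqrt n$ is $O(T_{h,k}(n))$.
\end{proof}

\section{Lower Bounds}

Section~\ref{sec:layered} turns an extremal system into hard layered graphs. Section~\ref{sec:congestlb} embeds them in a network of small diameter, and Section~\ref{sec:conseq} derives the corollaries.

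\subsection{A Layered Construction}\label{sec:layered}

Fix an $(h,s)$-system with $M=\rex_h(s,k)$ members and no rainbow $j$-tour for $j\le k$. Let $X_0,\dots,X_{h-1}\subseteq[M]$ be an instance of Proposition~\ref{prop:disj}. Define a graph $G_X$ on $[s]\times\mathbb Z_h$ as follows. For each member whose index lies in $X_i$, include its edge from layer $i$ to layer $i+1$. Player $i$ knows all edges leaving layer $i$.

\begin{lemma}[Approximation gap]\label{lem:gap}
If the sets have a common element, then $G_X$ has a cycle with $h$ edges. If they are pairwise disjoint, then every cycle of $G_X$ has at least $(k+1)h$ edges.
\end{lemma}

\begin{proof}
In the first case, all edges of some member are present. In the second case, each member contributes at most one edge. The edges of a cycle are distinct, so they can be assigned to distinct members. Every cycle has $jh$ edges for some $j$ and is therefore a rainbow $j$-tour. Hence $j\ge k+1$.
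\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:apps}]
Take $s=\lfloor n/h\rfloor$. By Observation~\ref{obs:rex}, $M=\Omega(\rex_h(n,k))$. By Lemma~\ref{lem:gap}, the output is below $(k+1)h$ exactly when the sets intersect. Proposition~\ref{prop:disj} gives the blackboard bound. An $r$-pass streaming algorithm with $b$ bits of memory gives a blackboard protocol with $O(hrb)$ bits, and the streaming bound follows.
\end{proof}

\subsection{The Lower Bound for $\CONGEST$}\label{sec:congestlb}

We use long paths and overlay trees, as in~\cite{PR,DasSarma,CCD}, but with $h$ players.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $n$ is large. Let $s$ be the smallest integer with $\rex_h(s,k)\ge n/s$. Then $2\le s\le\lceil\sqrt n\,\rceil$, and Observation~\ref{obs:rex} gives
\[
\rex_h(s,k)\le2^h\rex_h(s-1,k)<2^{h+1}n/s.
\]
So $n/s=\Omega(T_{h,k}(n))$. Let $L$ be the largest power of two that is at most $n/((k+5)hs)$.

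\paragraph{The network.}
Replace each node of $G_X$ by a directed path with $L$ nodes, at \emph{positions} $1,\dots,L$. Incoming edges enter at position $1$ and outgoing edges leave from position $L$. The $s$ paths of layer $i$ form \emph{bundle} $i$.

For each bundle, add a complete binary tree with $L$ leaves in left-to-right order. Join the $\ell$th leaf to all nodes of the bundle at position $\ell$. Add a separate directed cycle with $(k+1)hL$ nodes. Finally, add a hub, and join it to the roots, to all nodes of the separate cycle, and to enough new nodes to make the total $n$. Direct the hub edges, the tree edges, and the edges from leaves to paths away from the hub. None of them lies on a cycle, and the diameter is $O(\log n)$.

By Lemma~\ref{lem:gap}, if the sets intersect then $\OPT=hL$, and an optimal cycle has at most $h$ branch nodes. If they are disjoint then $\OPT=(k+1)hL$, and this value is attained by the separate cycle, which has no branch node. In both cases $\OPT=\OPT_h$, and the output of the hub tells the two cases apart.

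\paragraph{The simulation.}
Suppose that an algorithm takes at most $L/2-2$ rounds. The players simulate it using public coins. At time $t$, player $i$ \emph{owns} the last $t+1$ positions of bundle $i$ and the first $t+1$ positions of bundle $i+1$. It also owns every tree node whose leaves all lie at positions that it owns. We maintain that after round $t$, each player knows the states of the nodes that it owns, and all players know the states of the unowned nodes. This holds for $t=0$, because the only input-dependent edges join nodes owned by the same player.

Consider round $t+1$. Take a node owned by player $i$ at time $t+1$. At time $t$, this node and all its neighbors are either owned by player $i$ or unowned. Player $i$ can therefore update it without communication.

Now take a node that is unowned at time $t+1$. It has a neighbor that is owned at time $t$ only if it is a tree node with an owned child. Each end of a bundle has at most $\log_2L$ maximal owned subtrees. The players write on the blackboard the messages that the roots of these subtrees send to their parents. This costs $O(\log^2n)$ bits and lets everyone update the unowned nodes.

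The hub is never owned, so all players learn its output. By Proposition~\ref{prop:disj}, the algorithm takes $\Omega(\rex_h(s,k)/\log^2n)$ rounds. Both $L$ and $\rex_h(s,k)$ are $\Omega(n/s)$, so the theorem follows.
\end{proof}

\subsection{Consequences}\label{sec:conseq}

\begin{proposition}[Two windings]\label{prop:two}
For every fixed $h\ge2$, we have $\rex_h(s,2)=\tilde\Theta(s^{3/2})$.
\end{proposition}

\begin{proof}
The lower bound follows from Observation~\ref{obs:rex} and the incidence graphs of projective planes. For the upper bound, take $k=2$ in Section~\ref{sec:layered}. By Proposition~\ref{prop:disj}, it suffices to distinguish the two cases of Lemma~\ref{lem:gap} with $\tilde O(s^{3/2})$ bits.

Write $x\Rightarrow r$ if $G_X$ has a walk of exactly $h$ edges from $x$ to $r$. Sample landmarks at rate $1/\sqrt s$. For each landmark and each $t\le h$, the players write the set of nodes that reach it in exactly $t$ edges. They accept if two landmarks form a conflict.

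Otherwise, they search forward from each node $v$ of layer $0$. At step $t<h$, they write only the newly reached nodes that pass the set of all landmarks reachable from $v$ in exactly $t$ edges. By Lemma~\ref{lem:elim}, with $s$ in place of $n$, there are $\tilde O(\sqrt s)$ such nodes with high probability, and the players abort if there are more. They accept if the search returns to $v$ at step $h$.

The nodes of an $h$-edge cycle through $v$ pass every test, so with high probability the players accept when the sets intersect. They accept only if there is a closed walk with at most $2h$ edges, so they never accept when the sets are disjoint.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
The Moore bound for irregular graphs~\cite{AHL} gives $\rex_2(s,k)=O(s^{1+1/k})$. Taking $s=\lceil n^{k/(2k+1)}\rceil$ shows that $T_{2,k}(n)=O(n^{(k+1)/(2k+1)})$. Proposition~\ref{prop:two} gives $T_{h,2}(n)=\tilde\Theta(n^{3/5})$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
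\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
The second part is Theorem~\ref{thm:upper}, with $T_{h,k}(n)$ bounded by taking $s=\lceil n^{k/(2k+1)}\rceil$.

For the first part, the case $k=2$ is Proposition~\ref{prop:two}. Let $k\ge3$, fix $\kappa\in[2,k)$, and put $\theta=(\kappa+1)/(2\kappa+1)$. Since $\kappa+1<k+1$, the assumption and Theorem~\ref{thm:lower} give $T_{h,k}(n)=\tilde O(n^\theta)$.

Given $s$, put $n=s\cdot\rex_h(s,k)$. For $s'\le s$ we have $n/s'\ge\rex_h(s,k)$, and for $s'\ge s$ we have $\rex_h(s',k)\ge\rex_h(s,k)$. Hence
\[
\rex_h(s,k)\le T_{h,k}(n)\le\bigl(s\cdot\rex_h(s,k)\bigr)^{\theta+o(1)}.
\]
This rearranges to $\rex_h(s,k)\le s^{1+1/\kappa+o(1)}$. Let $\kappa$ tend to $k$.
\end{proof}

\section{Conclusions and Open Problems}

When some minimum weight cycle has a bounded number of branch nodes, the round complexity of directed $\apxMWC$ at every non-integer ratio above $2$ is determined by a rainbow Tur\'an number. In this setting, the best set-disjointness lower bound is always attained by an algorithm, up to polylogarithmic factors. Three questions remain.

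\paragraph{The Tur\'an number.}
Is $\rex_h(s,k)\le s^{1+1/k+o(1)}$? The first case that we cannot decide is $h=k=3$. By Theorem~\ref{thm:lower}, systems with $s^{4/3+\delta}$ members, for a fixed $\delta>0$, would refute the conjecture of~\cite{CCD}.

\paragraph{Many branch nodes.}
Theorem~\ref{thm:gap} loses a polynomial factor in the size of a witness. Are cycles with polynomially many branch nodes harder to approximate than cycles with few, on networks of small diameter? A negative answer would extend our characterization to all such networks.

\paragraph{Efficient local computation.}
We evaluate the potential $\Phi$ by exhaustive enumeration. Can containers of the same size be found in polynomial time?

\end{document}
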